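# $\ell_2^2$ metrics can be far from every pentagonal metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether every $\ell_2^2$ metric can be made hypermetric by changing its distances by a bounded factor. We show that there are $n$-point $\ell_2^2$ metrics that need distortion $(\log n)^{\Omega(1)}$ even to satisfy the pentagonal inequalities. For each fixed odd $k\ge5$ the same holds for the $k$-gonal inequalities, with a metric in which every $k-1$ points embed isometrically into $\ell_1$. Hence, on some instances of SPARSEST CUT with general demands, the linear program with triangle and pentagonal inequalities beats the Goemans-Linial SDP by a polylogarithmic factor.

In terms of the aspect ratio $\Delta$ our bounds are tight. The worst distortion needed to make an $\ell_2^2$ metric hypermetric is $\Delta^{1-\alpha+o(1)}$, where $\alpha$ is the largest exponent such that $d^\alpha$ is hypermetric for every $\ell_2^2$ metric $d$. We show that $1/2\le\alpha<2/3$.

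## 1 Introduction

An *$\ell_2^2$ metric*, or metric of negative type, is a metric whose distances are the squared distances between vectors in a Euclidean space. These metrics are the feasible solutions of the Goemans-Linial semidefinite programming (SDP) relaxation of SPARSEST CUT. For nonnegative capacities $\mathrm{cap}_{ij}$ and demands $\mathrm{dem}_{ij}$, the relaxation is

$$\begin{array}{lll}\min&\sum_{i<j}\mathrm{cap}_{ij}\,d_{ij}\\ \text{s.t.}&\sum_{i<j}\mathrm{dem}_{ij}\,d_{ij}=1\\ &d_{ij}=\|\mathbf v_i-\mathbf v_j\|^2&\forall i,j\\ &d_{ij}+d_{jl}\ge d_{il}&\forall i,j,l.\end{array}\tag{1}$$

Any inequality valid for $\ell_1$ metrics may be added to such an SDP. The standard candidates are the *hypermetric* inequalities, which include the triangle, pentagonal and general $k$-gonal inequalities (see the Preliminaries).

For VERTEX COVER these additions do not help in the worst case. The integrality gap remains $2-o(1)$ with triangle inequalities (Charikar [5]), with pentagonal inequalities (Hatami et al. [12]), and with local and then all hypermetric inequalities (Georgiou et al. [9, 10]). The proof in [9] takes vectors built to satisfy the triangle inequality and shows that they satisfy the larger local hypermetric inequalities at no further cost. It is natural to ask whether this reflects a general principle:

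> *Is every $\ell_2^2$ metric within bounded distortion of a hypermetric?*

If so, hypermetric inequalities could never improve SDP (1) by more than a constant factor, on any instance.

We have not found this question in the literature, and the known integrality gaps do not settle it. Khot and Vishnoi [15] showed that $\ell_2^2$ metrics can be far from $\ell_1$. The worst distortion is $\Theta(\sqrt{\log n})$ by Naor and Young [18] and Chang et al. [4], and nearly the same gap occurs with uniform demands [20]. Unbounded gaps survive the addition of local $\ell_1$ constraints [14, 22]. All these lower bounds concern the distance to $\ell_1$, whereas we need a lower bound on the distance to a larger class.

We show that the answer is negative already for inequalities on five points, and again at every later $k$-gonal level.

**Theorem 1** *For every odd $k\ge5$ there is $c_k>0$ with the following property. For all large $n$ there is an $n$-point $\ell_2^2$ metric in which every $k-1$ points embed isometrically into $\ell_1$, and which needs distortion $(\log n)^{c_k}$ to embed into any metric satisfying the $k$-gonal inequalities.*

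**Corollary 1** *Fix an odd $k\ge5$. For all large $n$ there is an $n$-point instance of* SPARSEST CUT*, with general demands, on which the linear relaxation given by the triangle and $k$-gonal inequalities has value at least $(\log n)^{\Omega(1)}$ times that of SDP (1) tightened with all $\ell_1$ inequalities on $k-1$ points.*

By [4], neither factor can exceed $O(\sqrt{\log n})$. The exponents we obtain are small, and we do not optimize them.

Theorem 1 follows from a general result, which is sharp in terms of the *aspect ratio*, the ratio of the largest distance to the smallest. Let $\mathcal H_k$ ($3\le k\le\infty$) be the class of $\ell_2^2$ metrics satisfying all hypermetric inequalities on at most $k$ points. Let $\mathcal L_k$ ($3\le k<\infty$) be the class of $\ell_2^2$ metrics in which every $k$ points embed isometrically into $\ell_1$. Thus $\mathcal H_3=\mathcal L_3$ consists of all $\ell_2^2$ metrics.

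A *target class* $\mathcal D$ consists of all finite metrics that satisfy some prescribed family of $\ell_1$ inequalities. One way to move a metric into $\mathcal D$ is to *snowflake* it, that is, to raise all distances to a fixed power. For a class $\mathcal C$ of $\ell_2^2$ metrics, let $\alpha(\mathcal C,\mathcal D)$ be the largest $\alpha\le1$ such that $d^\alpha\in\mathcal D$ for all $d\in\mathcal C$. Since $\sqrt d$ is Euclidean, and hence $\ell_1$, we have $\alpha\ge1/2$. In the worst case no embedding does substantially better than snowflaking.

**Theorem 2** *Let $\mathcal C$ be one of the classes $\mathcal H_k,\mathcal L_k$, and let $\mathcal D$ be a target class that does not contain $\mathcal C$. Then $\alpha=\alpha(\mathcal C,\mathcal D)<1$, and the following hold.*

1. *Every metric in $\mathcal C$ of aspect ratio at most $\Delta$ embeds into $\mathcal D$ with distortion $\Delta^{1-\alpha}$.*
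2. *For every $\gamma\in(\alpha,1)$ there is a constant $C$ such that, for all large $\Delta$, some metric in $\mathcal C$ with aspect ratio at most $\Delta$ and at most $\exp(\Delta^C)$ points needs distortion $\Delta^{1-\gamma}/C$ to embed into $\mathcal D$.*
3. *For all large $n$, some $n$-point metric in $\mathcal C$ needs distortion $(\log n)^{\Omega(1)}$ to embed into $\mathcal D$.*

When $\mathcal C$ is the class of all $\ell_2^2$ metrics, we show in Section 4 that $1-\alpha>0.32$ for pentagonal targets and $1-\alpha>1/3$ for hypermetric targets. We also deduce that hypermetrics can be $(\log n)^{\Omega(1)}$-far from every metric that is $\ell_1$ on all 7-point subsets.

The closest earlier result is the dichotomy of Mendel and Naor [17, Theorem 1.6]. It says that a class of spaces either contains every finite metric almost isometrically, or distorts some $n$-point metrics by $(\log n)^{\Omega(1)}$. Their hard spaces are grids in $\ell_\infty$, while ours must lie in $\mathcal C$. Lee and Moharrami [16] proved the separation one step below ours: a metric whose square root embeds into Hilbert space with bounded distortion can be far from every $\ell_2^2$ metric. Exponents analogous to $\alpha$, for arbitrary metrics, were studied by Deza and Maehara [7].

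The proof begins with a few small metrics whose powers violate inequalities of $\mathcal D$. We take copies of them at all scales and glue every pair of points to every other pair at the same distance. Averaging then turns any embedding into a function of the distance alone, and the violated inequalities limit how fast this function grows. Iterating one inequality through the scales in this way goes back to Enflo [8].

The gluing naturally produces an infinite tree of copies. The main work is to close it up into a finite metric of the same class, in the spirit of Hrushovski's extension of partial automorphisms [13]. We separate unrelated copies by passing to a covering graph. The $\mathbb Z/2$-homology covers of Arzhantseva et al. [1] and Ostrovskii [21] would do this, but at doubly exponential size. We obtain a singly exponential cover by adapting the power-sum reconstruction from OpenAI's hardness proof for the closest vector problem [19] (see also [11]). Small remaining errors are absorbed by noise, as in [14, 22].

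## 2 Preliminaries

We write $J$ for the all-ones matrix, $K\circ K'$ for the entrywise product, and $|f|$ for the Hamming weight of a binary vector.

**Metrics and $\ell_1$ inequalities** We refer to Deza and Laurent [6] for background. The $\ell_1$ metrics on a finite set are the nonnegative combinations of cut metrics. An *$\ell_1$ inequality* is an inequality $\sum_{i<j}B_{ij}d_{ij}\le0$ that holds for all of them. For an integer vector $\mathbf b$ with $\sum b_i=1$, the choice $B_{ij}=b_ib_j$ gives a *hypermetric* inequality. It is *$k$-gonal* if $\mathbf b\in\{-1,1\}^k$, and *pentagonal* if moreover $k=5$. A metric satisfying all hypermetric inequalities is a *hypermetric*, and every hypermetric is $\ell_2^2$. On a fixed set of points, each of $\mathcal H_k$ and $\mathcal L_k$ is a convex cone containing the $\ell_1$ metrics.

A metric $d$ embeds into $\mathcal D$ with *distortion* $D$ if some $\rho\in\mathcal D$ on the same points satisfies $d/D\le\rho\le d$.

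**Configurations** A *configuration* is a finite family of unit vectors, possibly with repetitions. We identify it with its Gram matrix $K$, and associate with it the distances $d=(J-K)/2$. A *sign matrix* is a matrix $\mathbb E[\sigma\sigma^t]$, where $\sigma$ is a random $\pm1$ vector.

**Fact:** A symmetric matrix $M$ of order at most $r$, with unit diagonal and all other entries at most $r^{-2}$ in absolute value, is a sign matrix.

Indeed, select the pair $i<j$ with probability $|M_{ij}|$, and select no pair with the remaining probability. Take uniform signs, independent except that $\sigma_i\sigma_j=\operatorname{sign}M_{ij}$ for the selected pair. The Fact implies that the uniform metric $J-I$ is interior to the cone of $\ell_1$ metrics.

From now on we fix the class $\mathcal C$. We call a configuration *admissible* under the following condition.

- For $\mathcal C=\mathcal H_k$: we have $\|\sum b_i\mathbf v_i\|\ge1$ for every integer vector $\mathbf b$ with odd sum and at most $k$ nonzero entries.
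- For $\mathcal C=\mathcal L_k$: the Gram matrix of any $k$ or fewer vectors is a sign matrix.

The second condition implies the first. The distances of an admissible configuration of distinct vectors form a metric in $\mathcal C$. Sign matrices are admissible. Admissibility is preserved by convex combinations of Gram matrices, by orthogonal direct sums, and by deleting, repeating or negating vectors. It is therefore also preserved by entrywise multiplication with a sign matrix.

**Lemma 1** *Let $d\in\mathcal C$ and $\delta>0$. If $d'$ is sufficiently close to $d+\delta(J-I)$, then $J-2sd'$ is an admissible configuration for all sufficiently small $s>0$.*

**Proof:** By the Fact, $d'$ is the sum of $d$, an $\ell_1$ metric and $\frac\delta2(J-I)$. So $d'\in\mathcal C$, and $-d'$ is positive definite on the vectors with coordinate sum zero. Hence $K=J-2sd'\succeq J/2$ for small $s$.

For $\mathcal H_k$, the bound $\mathbf b^tK\mathbf b\ge1$ is a hypermetric inequality if $|\sum b_i|=1$, and follows from $K\succeq J/2$ if $|\sum b_i|\ge3$. For $\mathcal L_k$, write $d'$ on $k$ points as a combination of cuts with weights $w_S$. Choose the cut $S$ with probability $sw_S$, and the empty cut with the remaining probability. $\square$

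The next lemma says that admissible configurations can be glued along a pair.

**Lemma 2** *Let $U,V$ be admissible configurations that share two vectors $\mathbf u\ne\pm\mathbf u'$, and let $\Pi$ be the orthogonal projection onto their span. If $\mathbf x\cdot\mathbf y=\Pi\mathbf x\cdot\Pi\mathbf y$ for all $\mathbf x\in U$ and $\mathbf y\in V$, then $U\cup V$ is admissible.*

**Proof:** The vectors $\mathbf p_1=(\mathbf u+\mathbf u')/2$ and $\mathbf p_2=(\mathbf u-\mathbf u')/2$ are orthogonal, and $\|\mathbf p_1\|^2+\|\mathbf p_2\|^2=1$. Consider a set $S$ of at most $k$ vectors of $U\cup V$. Let $S_U$ and $S_V$ be its parts in $U$ and $V$, with $\mathbf u,\mathbf u'$ excluded. We may assume both parts are nonempty.

Suppose first that one part is a single vector, say $S_V=\{\mathbf y\}$. From $\|2\mathbf p_i\pm\mathbf y\|\ge1$ we get $|\mathbf y\cdot\mathbf p_i|\le\|\mathbf p_i\|^2$. So $\Pi\mathbf y$ is a convex combination of $\pm\mathbf u,\pm\mathbf u'$. The Gram matrix of $S$ is the same convex combination of the admissible matrices obtained by replacing $\mathbf y$ with these four vectors.

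Otherwise $S_U\cup\{\mathbf u,\mathbf u'\}$ and $S_V\cup\{\mathbf u,\mathbf u'\}$ each have at most $k$ elements.

For $\mathcal L_k$, realize these two sets by sign distributions that are invariant under global negation. The distributions agree on $(\sigma_{\mathbf u},\sigma_{\mathbf u'})$, and we make them conditionally independent given this pair. The function $\mathbb E[\sigma_{\mathbf x}\mid\sigma_{\mathbf u},\sigma_{\mathbf u'}]$ is odd, hence linear, so its coefficients are those of $\Pi\mathbf x$. Thus $\mathbb E[\sigma_{\mathbf x}\sigma_{\mathbf y}]=\Pi\mathbf x\cdot\Pi\mathbf y$, as required.

For $\mathcal H_k$, split an integer combination of $S$ with odd sum as $\mathbf x+\mathbf y$, one summand from each side. By symmetry assume that $\mathbf x$ has odd coefficient sum and $\mathbf y$ has even coefficient sum. Write $\Pi\mathbf x=\sum x_i\mathbf p_i$ and $\Pi\mathbf y=\sum y_i\mathbf p_i$, and put $s_i=\operatorname{dist}(x_i,2\mathbb Z)$ and $t_i=\operatorname{dist}(y_i+1,2\mathbb Z)$. Adding integer multiples of $2\mathbf p_1,2\mathbf p_2$ to $\mathbf x$ or to $\mathbf y+\mathbf u$ keeps the coefficient sum odd. Hence

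$$\|\mathbf x-\Pi\mathbf x\|^2\ge\sum_i\|\mathbf p_i\|^2(1-s_i^2),\qquad\|\mathbf y-\Pi\mathbf y\|^2\ge\sum_i\|\mathbf p_i\|^2(1-t_i^2).$$

Also $|x_i+y_i|\ge|s_i+t_i-1|$. Since $s_i,t_i\in[0,1]$,

$$\|\mathbf x+\mathbf y\|^2\ge\sum_i\|\mathbf p_i\|^2\big((s_i+t_i-1)^2+2-s_i^2-t_i^2\big)=\sum_i\|\mathbf p_i\|^2\big(1+2(1-s_i)(1-t_i)\big)\ge1.\quad\square$$

## 3 Construction and proof

Fix admissible configurations $K^1,\dots,K^m$ with distances $d^1,\dots,d^m$. Each $K^\nu$ consists of between $2$ and $n_0$ vectors $\mathbf v^\nu_i\in\mathbb R^{n_0}$, no two of them equal or opposite. Fix $0<\epsilon\le1/3$, with $\epsilon\le1/k$ if $k$ is finite.

Define a directed multigraph $\Gamma$ on the nodes $1,\dots,m$ as follows. For every coincidence $d^\nu(i,j)=d^\mu(i',j')$ with $i\ne j$, there is an arc $a$ from $\nu$ to $\mu$. Let $A_a$ be the partial isometry of $\mathbb R^{n_0}$ that sends $\mathbf v^\mu_{i'},\mathbf v^\mu_{j'}$ to $\mathbf v^\nu_i,\mathbf v^\nu_j$ and vanishes on the orthogonal complement of $\mathbf v^\mu_{i'},\mathbf v^\mu_{j'}$. The number of arcs is $p\le m^2n_0^4$.

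A walk in $\Gamma$ may use arcs in either direction, and so spells a word $w$ in the letters $a,a^{-1}$. The word is *reduced* if no letter is followed by its inverse. Let $A_w$ be the product of the corresponding matrices, in the order of the letters, with $A_{a^{-1}}=A_a^t$. Given permutations $g_a$, let $g_w$ be the permutation that applies the letters of $w$ from first to last.

The construction rests on two lemmas, which we prove at the end of the section. The first simulates the matrices $A_w$ by permutations of a small set. The space $L_2(\Omega)$ is taken with the uniform probability measure.

**Lemma 3** *For every integer $T\ge1$ and $0<\eta<1$ there are a set $\Omega$ with $2\le|\Omega|\le(2pT/\eta)^{O(n_0)}$, permutations $g_a$ of $\Omega$, and a linear map $\Phi:\mathbb R^{n_0}\to L_2(\Omega)$ of norm at most $1$, such that*

$$\big|\langle\Phi\mathbf u,(\Phi\mathbf v)\circ g_w\rangle-\mathbf u\cdot A_w\mathbf v\big|\le\eta$$

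*for all unit vectors $\mathbf u,\mathbf v$ and all reduced words $w$ of length at most $T$, including the empty word.*

Let $N=|\Omega|$, and call a map $s:\Omega\to\Omega$ a *state*. Let $G$ be the graph whose vertices are the pairs $(\nu,s)$ of a node and a state. An arc $a$ from $\nu$ to $\mu$ gives an edge from $(\nu,s)$ to $(\mu,g_a\circ s)$ for every $s$. This graph has exponentially many vertices, but the second lemma certifies its distances with labels of polynomial length.

**Lemma 4** *For every integer $T\ge1$ there are positive integers $W,R\le(pNT)^{O(1)}$ and a label $\chi(e)\in\mathbb F_2^R$ of weight exactly $W$ for each edge $e$ of $G$, with the following property. If the labels along a walk sum to $f$, and the ends of the walk are at distance $t$ in $G$, then $|f|\ge\frac W2\min(t,T)$.*

Put

$$r=\lceil1/\epsilon\rceil,\qquad\eta=\epsilon/r^2,\qquad T_0=\lceil\epsilon^{-1}\ln(1/\eta)\rceil.$$

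Apply Lemma 3 with $T=4rT_0$ and Lemma 4 with $T=2T_0$. Let $\widetilde G$ be the graph on the triples $(\nu,s,f)$, where $s$ is a *bijective* state and $f\in\mathbb F_2^R$. An edge $e$ of $G$ from $(\nu,s)$ to $(\mu,s')$ joins $(\nu,s,f)$ to $(\mu,s',f+\chi(e))$.

Our point set $X$ consists of all $x=(\nu,s,f,i)$, where $(\nu,s,f)$ is a vertex of $\widetilde G$ and $i$ indexes a vector of $K^\nu$. Put $\mathbf z_x=(\Phi\mathbf v^\nu_i)\circ s$. For $x$ as above and $y=(\mu,s',f',j)$, let $\kappa(x,y)=e^{-\epsilon|f+f'|/W}$ if their vertices lie in the same component of $\widetilde G$, and let $\kappa(x,y)=0$ otherwise. Define

$$K(x,x)=1,\qquad K(x,y)=(1-\epsilon)\,\kappa(x,y)\,\langle\mathbf z_x,\mathbf z_y\rangle\quad(x\ne y),$$

and let $d=(J-K)/2$. Finally, define the *random copy* $\iota_\nu(i)=(\nu,s,f,i)$ of $K^\nu$ by choosing $(s,f)$ uniformly.

**Theorem 3** *The matrix $K$ is an admissible configuration, the distances between distinct points lie in $[\epsilon/2,1]$, and $\log|X|\le(m/\epsilon)^C$ for a constant $C$ depending only on $n_0$. Moreover:*

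1. *Every copy satisfies $|d(\iota_\nu(i),\iota_\nu(j))-d^\nu(i,j)|\le\epsilon$.*
2. *If $d^\nu(i,j)=d^\mu(i',j')$ with $i\ne j$, then $\iota_\nu$ and $\iota_\mu$ can be coupled so that $d(\iota_\nu(i),\iota_\mu(i'))$ and $d(\iota_\nu(j),\iota_\mu(j'))$ are always at most $2\epsilon$.*

We first deduce Theorem 2. For this we need a maximum principle for systems of linear recurrence inequalities. Its proof uses Pólya's method for making coefficients positive.

**Lemma 5** *Let $\mathcal P$ be a finite set of real polynomials $P(z)=\sum_{j=0}^hP_jz^j$. Suppose that for every $z\ge1$ some member is positive at $z$, and that some member has $P_h>0$. Then there are constants $M,C_0$ with the following property. Let $u(0),\dots,u(L)\ge0$, let $\theta_0\ge\theta_1\ge\dots\ge0$, and suppose that $\sum_jP_ju(t+j)\le\theta_t$ for all $P\in\mathcal P$ and $0\le t\le L-h$. Then*

$$u(t+M)\le\max_{0\le j<M}u(t+j)+C_0\theta_t\qquad(0\le t\le L-2M).$$

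**Proof:** Put $\bar P(x)=\sum_jP_jx^j(1-x)^{h-j}$. By hypothesis, $\sum_P\max(\bar P,0)\,\bar P$ is positive on $[1/2,1]$. Replace the factors $\max(\bar P,0)$ by their Bernstein polynomials of one large degree. We obtain a polynomial $Q(x)=\sum_{i=0}^{l}c_ix^i(1-x)^{l-i}$ that is positive on $[1/2-\delta,1]$ for some $\delta>0$. The sequence $(c_i)$ is a nonnegative combination of shifts of the sequences $(P_j)$.

The same is then true of the sequence $c'_j=\sum_ic_i\binom{2M-l}{j-i}$, $0\le j\le2M$. Hence $\sum_jc'_ju(t+j)\le C'\theta_t$, where $C'$ depends only on $\mathcal P$ and $M$. As $M\to\infty$ we have, uniformly in $j$,

$$c'_j=\binom{2M}{j}\Big(Q\big(\tfrac j{2M}\big)+o(1)\Big).$$

So for large $M$ the negative $c'_j$ all have $j<(1-2\delta)M$, and their absolute values sum to $o\big(\binom{2M}M\big)$, which is less than $c'_M$. Drop the positive terms other than $c'_Mu(t+M)$, and divide by $c'_M$. $\square$

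**Proof:** [of Theorem 2] A metric $d\in\mathcal C\setminus\mathcal D$ violates some inequality strictly, and so does $d^\beta$ for all $\beta$ near $1$. Hence $\alpha<1$. Part 1 is witnessed by $d^\alpha$.

Fix $\gamma\in(\alpha,1)$. For every $\beta\in[\gamma,1]$ there are a metric $d_0\in\mathcal C$ and an inequality $B$ satisfied by $\mathcal D$ such that

$$\sum_{i<j}B_{ij}\,d_0(i,j)^\beta>0.\tag{2}$$

Call $(d_0,B)$ a *seed*. Condition (2) is open, so finitely many seeds serve all $\beta\in[\gamma,1+\delta]$, for some $\delta>0$. To serve all $\beta\ge1+\delta$, add an isosceles triangle whose long side is more than $2^{1/(1+\delta)}$ and less than $2$ times the other sides, together with its triangle inequality.

Perturb the seeds slightly, keeping these properties, so that Lemma 1 applies to each of them and all distances are integer powers of a single $\lambda>1$. Rescale them so that $d_0(i,j)=\lambda^{e_{ij}}$ with $0\le e_{ij}\le h$, and so that each seed has diameter $\lambda^h$. Associate with each seed the polynomial

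$$P(z)=\sum_{i<j}B_{ij}\lambda^{\gamma e_{ij}}z^{e_{ij}}.$$

Its value at $z=\lambda^{\beta-\gamma}$ is the left side of (2), and the triangle has $P_h>0$. So these polynomials satisfy the hypotheses of Lemma 5.

By Lemma 1 there is $s_0\in(0,1)$ such that every seed, scaled to diameter at most $s_0$, gives the distances of an admissible configuration. Let $\epsilon=2/\Delta$, and let $L$ be the largest integer with $\epsilon\lambda^L\le s_0$. Apply Theorem 3 to the scaled seeds $\epsilon\lambda^td_0$, $0\le t\le L-h$. There are $O(\log\Delta)$ of them. The resulting metric $d\in\mathcal C$ therefore has at most $\exp(\Delta^{O(1)})$ points, and its aspect ratio is at most $\Delta$.

Suppose that $\rho\in\mathcal D$ and $d/D\le\rho\le d$. Consider the averages $\mathbb E\,\rho(\iota_\nu(i),\iota_\nu(j))$ for which $d^\nu(i,j)=\epsilon\lambda^t$. By part 2 of Theorem 3 and the triangle inequality for $\rho$, any two of them differ by at most $4\epsilon$. Let $F(t)$ be one of them, or $0$ if there is none. There is one for each $h\le t\le L$. By part 1 of Theorem 3,

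$$F(t)\le\epsilon(\lambda^t+1)\quad(0\le t\le L),\qquad F(t)\ge\epsilon(\lambda^t-1)/D\quad(h\le t\le L).\tag{3}$$

Apply the inequality $B$ to $\rho$ on a random copy of $\epsilon\lambda^td_0$ and take expectations. This gives $\sum_{i<j}B_{ij}F(t+e_{ij})\le O(\epsilon)$. For $u(t)=F(t)/(\epsilon\lambda^{\gamma t})$ it reads

$$\sum_jP_ju(t+j)\le O(\lambda^{-\gamma t}).$$

The values $u(0),\dots,u(M-1)$ are $O(1)$ by (3), and $\sum_t\lambda^{-\gamma t}$ converges. Lemma 5 therefore gives $u(L-M)=O(1)$. The lower bound in (3) now yields $D=\Omega(\lambda^{(1-\gamma)L})=\Omega(\Delta^{1-\gamma})$, which is part 2.

For part 3, take $\Delta=(\log n)^{1/C}$ and pad $K$ to $n$ points with new orthonormal vectors. $\square$

Here is the idea behind Theorem 3. By Lemma 2, the configuration obtained by gluing along a tree is admissible. Lemma 3 makes the vectors $\mathbf z_x$ imitate that configuration along short walks in $G$. We have no control over $\langle\mathbf z_x,\mathbf z_y\rangle$ when no short walk joins $x$ and $y$, and Lemma 4 ensures that $\kappa$ suppresses *every* such pair. Thus each small subset of $X$ is nearly admissible. The factor $1-\epsilon$ repairs the error, and also takes care of hypermetric inequalities with large support.

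**Proof:** [of Theorem 3] The size bound follows from $|X|\le n_0m\,N!\,2^R$. Since $\|\mathbf z_x\|\le1$, the off-diagonal entries of $K$ have absolute value at most $1-\epsilon$, which gives the range of the distances.

Let $x=(\nu,s,f,i)$ and $y=(\mu,s',f',j)$, and suppose that $s'=g_w\circ s$ for a reduced word $w$ of length at most $4rT_0$. Since $s$ is a bijection, Lemma 3 gives

$$\big|\langle\mathbf z_x,\mathbf z_y\rangle-\mathbf v^\nu_i\cdot A_w\mathbf v^\mu_j\big|\le\eta.\tag{4}$$

Part 1 follows by taking $w$ empty. For part 2, couple the copies by following the arc $a$ of the coincidence. This is a bijection between the vertices of $\widetilde G$ over $\nu$ and those over $\mu$. By (4) with $w=a$, matched points have $K\ge(1-\epsilon)e^{-\epsilon}(1-\eta)\ge1-3\epsilon$.

It remains to prove admissibility. The matrix $\kappa$ is a sign matrix. To see this, give each component of $\widetilde G$ an independent uniform sign and multiply it by $(-1)^{\langle\psi,f\rangle}$, where the bits of $\psi$ are independent with $\mathbb E(-1)^{\psi_l}=e^{-\epsilon/W}$. By the Schur product theorem, $K\succeq\epsilon I$. So $K$ is a configuration, and $\mathbf b^tK\mathbf b\ge1$ for every integer vector $\mathbf b$ with more than $r$ nonzero entries. Since $r\ge k$ when $k$ is finite, it suffices to show that $K$ is admissible on each set $S$ of at most $r$ points.

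Consider the universal covering tree of a component of $\Gamma$, and place a copy of $K^\nu$ at each tree vertex over $\nu$. If the reduced word $w$ leads from a tree vertex over $\nu$ to one over $\mu$, declare the inner product of their $i$th and $j$th vectors to be $\mathbf v^\nu_i\cdot A_w\mathbf v^\mu_j$. On every finite subtree this defines an admissible configuration. Indeed, by the definition of $A_a$, adding a leaf glues one new copy along a pair exactly as in Lemma 2.

Call two points of $S$ *near* if their vertices lie in the same component of $\widetilde G$ and $|f+f'|<WT_0$. Points that are not near have $\kappa\le e^{-\epsilon T_0}\le\eta$. For near points, $f+f'$ is the sum of the labels along a walk in $G$. By Lemma 4, their vertices in $G$ are then at distance less than $2T_0$.

Split $S$ into the connected components of the nearness relation, which we call clusters. In each cluster choose a root, and join its vertex in $G$ to that of every other point by a walk of length at most $2rT_0$. Projecting these walks to $\Gamma$ and lifting them to the covering tree assigns a vector of the tree configuration to each point of the cluster. Any two points of the cluster then satisfy (4), where $w$ is the reduced word between their tree vertices.

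Let $\widehat K$ be the direct sum, over the clusters, of the configurations so obtained. The matrix $K'=\kappa\circ\widehat K$ on $S$ is admissible. For distinct $x,y\in S$ we have

$$|\kappa(x,y)\langle\mathbf z_x,\mathbf z_y\rangle-K'(x,y)|\le\eta.$$

This follows from (4) within a cluster, and from $\kappa\le\eta$ between clusters. Hence on $S$ we have $K=(1-\epsilon)K'+\epsilon K''$, where $K''$ has unit diagonal and its other entries are at most $\eta/\epsilon=r^{-2}$ in absolute value. By the Fact, $K''$ is a sign matrix, so $K$ is admissible on $S$. $\square$

We now prove the two lemmas used in the construction.

**Proof:** [of Lemma 3] Divide $\mathbb R$ into $M_0$ intervals of equal Gaussian measure. Let $\delta$ be the $L_2$ distance between a standard Gaussian and its conditional expectation given its interval. Clipping the Gaussian at $\pm H$ changes it by at most $\sqrt3/H$ in $L_2$. The clipped variable has total oscillation $2H$, so it is within $2H/\sqrt{M_0}$ of a step function. Taking $H=M_0^{1/4}$ gives $\delta\le4M_0^{-1/4}$.

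Let $\Sigma$ be the product partition of $\mathbb R^{n_0}$ into $M_0^{n_0}$ cells. For a standard Gaussian vector $\mathbf x$, let $\phi_{\mathbf v}\in L_2(\Sigma)$ be the conditional expectation of $\mathbf v\cdot\mathbf x$ given the cell of $\mathbf x$. The coordinates are independent, so

$$\|\mathbf v\cdot\mathbf x-\phi_{\mathbf v}\|=\delta\|\mathbf v\|,\qquad\langle\phi_{\mathbf u},\phi_{\mathbf v}\rangle=(1-\delta^2)\,\mathbf u\cdot\mathbf v.$$

For each arc $a$, take jointly Gaussian standard vectors $\mathbf x,\mathbf x'$ with $\mathbb E[\mathbf x\mathbf x'^t]=A_a$. Let $P_a$ be the transition matrix from the cell of $\mathbf x$ to that of $\mathbf x'$. It is doubly stochastic. Since $\mathbb E[\mathbf v\cdot\mathbf x'\mid\mathbf x]=A_a\mathbf v\cdot\mathbf x$, we have $\|P_a\phi_{\mathbf v}-\phi_{A_a\mathbf v}\|\le\delta\|\mathbf v\|$, and the same holds for the transposes. Define $P_w$ in the same way as $A_w$. All these matrices are contractions, so for unit vectors $\mathbf u,\mathbf v$ and words of length at most $T$,

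$$|\langle\phi_{\mathbf u},P_w\phi_{\mathbf v}\rangle-\mathbf u\cdot A_w\mathbf v|\le(T+1)\delta.$$

Choose $M_0=O((T/\eta)^4)$ so that this is at most $\eta/3$.

By Birkhoff's theorem, $P_a$ is the expected matrix of a random permutation of $\Sigma$. Take independent copies $\pi_{a,z}$ of this permutation for $z\in[M_1]$, and independent uniform permutations $h_a$ of $[M_1]$. On the *block* $\Sigma\times[M_1]$ define

$$g_a(y,z)=(\pi_{a,z}(y),h_a(z)),\qquad(\Phi\mathbf v)(y,z)=\phi_{\mathbf v}(y).$$

Fix $z$ and a reduced word $w$ of length at most $T$, and expose the trajectory of $z$ one letter at a time. Until a point repeats, each step reveals a new value of some $h_a^{\pm1}$. So a repetition occurs with probability at most $T^2/(M_1-T)$. If none occurs, the trajectory uses distinct, and hence independent, permutations $\pi_{a,z'}$. Therefore the block correlation $\langle\Phi\mathbf u,(\Phi\mathbf v)\circ g_w\rangle$ has expectation within $2T^2/(M_1-T)$ of $\langle\phi_{\mathbf u},P_w\phi_{\mathbf v}\rangle$. Choose $M_1=O(T^2/\eta)$ so that this error is at most $\eta/3$.

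Let $\Omega$ be the disjoint union of $O(n_0^2\eta^{-2}(T\log(2p+1)+\log n_0))$ independent blocks. Each block correlation lies in $[-1,1]$. Apply Hoeffding's inequality, with a union bound over the at most $(2p+1)^T$ words and the $n_0^2$ pairs of standard basis vectors. With positive probability all these correlations on $\Omega$ are within $\eta/(3n_0)$ of their expectations. By bilinearity the deviation is then at most $\eta/3$ for all unit vectors. $\square$

The last proof follows [19] in its use of evaluation tables, Hankel matrices and shifted power sums. We use the recovered roots to build a path.

**Proof:** [of Lemma 4] Put $U=NT$ and $E=NU^2+2U$, and let $q$ be the least power of $2$ exceeding $4pN^3E(E+1)$. Identify $\Omega=\{\omega_1,\dots,\omega_N\}$ with a subset of $\mathbb F_q$. Identify each state with the polynomial $Q\in\mathbb F_q[x]$ of degree less than $N$ that interpolates it.

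Subdivide each arc $a$ of $\Gamma$ into $N$ arcs, and each edge of $G$ above it into $N$ *steps*. The $l$th step replaces the value $\beta=Q(\omega_l)$ by $g_a(\beta)$, and has *type* $\tau=(a,l,\beta)$. Thus the steps of type $\tau$ join $(\tau^-,Q)$ to $(\tau^+,Q+S_\tau)$, one for each state $Q$ with $Q(\omega_l)=\beta$. Here $\tau^\pm$ are nodes of the subdivision of $\Gamma$, and $S_\tau$ is a polynomial of degree less than $N$ that depends only on $\tau$ and vanishes on $\Omega\setminus\{\omega_l\}$. We call $Q$ the *tail* of the step.

Label this step with the indicator vector of $\{(\tau,\xi,Q(\xi)):\xi\in\mathbb F_q\}$. Label an edge of $G$ with the sum of the labels of its steps. There are $pN^2$ types, so $R=pN^2q^2$ and $W=Nq$.

Fix a walk between distinct vertices $(\nu,Q_0)$ and $(\mu,Q_1)$ whose labels sum to $f$, where $|f|<WT/2$. It suffices to join these vertices by a path of at most $2|f|/q$ steps.

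Let $\mathbb K$ be the algebraic closure of $\mathbb F_q(x)$. For each type $\tau$, define a linear functional on $\mathbb K[y]$ by

$$\Lambda_\tau(\varphi)=\sum_Q\varphi(Q),$$

where $Q$ runs, with multiplicity, over the tails of the steps of type $\tau$ in the walk. Let $I_{\tau,\xi}$ be the set of $z\in\mathbb F_q$ with $f(\tau,\xi,z)=1$. Then $\Lambda_\tau(y^j)$ is a polynomial in $x$ of degree at most $jN$, and its value at $\xi$ is $\sum_{z\in I_{\tau,\xi}}z^j$.

*Each functional is represented by few roots.* Let $t_\tau$ be the rank over $\mathbb F_q(x)$ of the Hankel matrix $H_\tau=(\Lambda_\tau(y^{i+j}))_{0\le i,j\le E}$, and fix a nonzero minor of that order. This minor has degree at most $2E(E+1)N$. So fewer than $q/2$ elements $\xi$ are zeros of any of the chosen minors. By Markov's inequality, at least $q/2$ elements satisfy $\sum_\tau|I_{\tau,\xi}|\le2|f|/q<U$. Fix a $\xi$ that satisfies this bound and is not a zero of a chosen minor.

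At $\xi$ the matrix $H_\tau$ still has rank $t_\tau$. It also equals $VV^t$, where $V$ is the Vandermonde matrix with $E+1$ rows on the points of $I_{\tau,\xi}$. Since $V$ has full column rank, $t_\tau=|I_{\tau,\xi}|$. Hence

$$\sum_\tau t_\tau\le2|f|/q<U.\tag{5}$$

Fix $\tau$ and write $t=t_\tau$. The leading $t\times t$ minor of $H_\tau$ is nonzero at $\xi$, because there it is the square of a Vandermonde determinant. So the first $t$ columns of $H_\tau$ span all the others. This gives a monic $\psi\in\mathbb F_q(x)[y]$ of degree $t$ with $\Lambda_\tau(y^i\psi)=0$ for $0\le i\le E$. By Cramer's rule, $\psi$ specializes at $\xi$ to $\prod_{z\in I_{\tau,\xi}}(y-z)$. Hence $\psi$ has distinct roots $y_{\tau,1},\dots,y_{\tau,t}\in\mathbb K$. Division by $\psi$ and interpolation give weights $c_{\tau,i}\in\mathbb K$ such that

$$\Lambda_\tau(\varphi)=\sum_{i=1}^{t}c_{\tau,i}\,\varphi(y_{\tau,i})\qquad\text{whenever }\deg\varphi\le E.\tag{6}$$

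This includes the case $t=0$, in which both sides vanish.

*Polynomial roots respect their type.* We claim that if $\tau=(a,l,\beta)$ and $y_{\tau,i}\in\mathbb F_q[x]$, then $y_{\tau,i}(\omega_l)=\beta$. Put

$$\tilde y=\frac{y-\beta}{x-\omega_l},\qquad\zeta_i=\frac{y_{\tau,i}-\beta}{x-\omega_l}.$$

Every tail of type $\tau$ takes the value $\beta$ at $\omega_l$. So $\Lambda_\tau(\tilde y^j)$ is a polynomial in $x$ of degree at most $jN$. Define $Z_j=(\Lambda_\tau(\tilde y^{i+i'+j}))_{0\le i,i'<t}$. The matrix $Z_0$ and the leading block of $H_\tau$ represent the same bilinear form in two bases. Hence $\delta=\det Z_0$ is a nonzero polynomial, and its degree is at most $t(t-1)N<NU^2$.

Take $j=NU^2$, and let $V$ now be the $t\times t$ Vandermonde matrix of the $\zeta_i$. By (6), $Z_0=V\operatorname{diag}(c_{\tau,i})V^t$ and $Z_j=V\operatorname{diag}(c_{\tau,i}\zeta_i^j)V^t$. Therefore

$$Z_j\operatorname{adj}(Z_0)=V\operatorname{diag}(\delta\zeta_i^j)\,V^{-1}.$$

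The left side has polynomial entries, so each $\delta\zeta_i^j$ is integral over $\mathbb F_q[x]$. If $y_{\tau,i}$ is a polynomial, then $\delta\zeta_i^j$ is also rational, and hence a polynomial. Since $j>\deg\delta$, the function $\zeta_i$ has no pole at $\omega_l$. This proves the claim.

*The roots contain a path.* Form a graph $G^*$ whose vertices are the pairs consisting of a node of the subdivision of $\Gamma$ and an element of $\mathbb K$. For each root $y_{\tau,i}$, put an edge of weight $c_{\tau,i}$ between $(\tau^-,y_{\tau,i})$ and $(\tau^+,y_{\tau,i}+S_\tau)$.

We are in characteristic $2$, so the contributions of the intermediate vertices of the original walk cancel. For every node $o$ and every $\varphi\in\mathbb K[y]$ this gives

$$\sum_{\tau^-=o}\Lambda_\tau(\varphi)+\sum_{\tau^+=o}\Lambda_\tau\big(\varphi(y+S_\tau)\big)=\mathbf 1_{o=\nu}\,\varphi(Q_0)+\mathbf 1_{o=\mu}\,\varphi(Q_1).$$

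Substitute (6). The resulting identity involves the values of $\varphi$ at no more than $2U+2\le E+1$ points, and we may prescribe these values freely. So the weights of the edges at a vertex of $G^*$ sum to $1$ at $(\nu,Q_0)$ and at $(\mu,Q_1)$, and to $0$ elsewhere. Adding these sums over a connected component counts every edge twice, and so gives $0$. Hence $(\nu,Q_0)$ and $(\mu,Q_1)$ lie in the same component. By (5), a path of at most $2|f|/q$ edges joins them.

The path starts at a state, and each edge adds some $S_\tau$. So every root used by the path is a polynomial of degree less than $N$. By the claim and induction along the path, each of these roots is a state and each edge is a genuine step. $\square$

## 4 $k$-gonal inequalities vs. smaller $\ell_1$ inequalities

To apply Theorem 2 we only need one metric that lies in $\mathcal C$ but not in $\mathcal D$. We first find such metrics for Theorem 1, then pass to SPARSEST CUT, and finally estimate $\alpha$.

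**Proof:** [of Theorem 1] For odd $k$, a $k$-gonal inequality defines a facet of the full-dimensional cone of $\ell_1$ metrics on $k$ points ([3]; see also [6, Chapter 28]). Let $\mathbf b$ be its sign vector, and let $d$ lie in the relative interior of this facet. Every $\ell_1$ inequality that is tight at $d$ is a multiple of the $k$-gonal one.

In particular, no nonzero $\ell_1$ inequality on $k-1$ points is tight at $d$. Nor is an inequality $\sum_{i<j}c_ic_jd_{ij}\le0$ tight for a real vector $\mathbf c\ne0$ with $\sum c_i=0$. Indeed, its coefficients are not all zero, and if they were proportional to the $b_ib_j$ then $\mathbf c$ would be proportional to $\mathbf b$, whose sum is $1$. So a whole neighborhood of $d$ lies in $\mathcal L_{k-1}$. This neighborhood contains metrics that violate the $k$-gonal inequality, and part 3 of Theorem 2 applies. $\square$

**Proof:** [of Corollary 1] Let $d$ be the metric of Theorem 1, and let $D=\frac12(\log n)^{c_k}$. The closed cone defined by the triangle and $k$-gonal inequalities misses the box $\{\rho:d/D\le\rho\le d\}$. So some linear functional $B$ is nonpositive on the cone and positive on the box. Use its positive part $B^+$ as demands and its negative part $B^-$ as capacities. The linear relaxation has value at least $1$. On the other hand, $B^+\cdot d/D>B^-\cdot d$, so a multiple of $d$ is feasible for the tightened SDP and has value less than $1/D$. $\square$

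Avis [2] showed that there is a hypermetric on 7 points that is not $\ell_1$. Apply Theorem 2 with $\mathcal C=\mathcal H_\infty$ and with $\mathcal D$ defined by all $\ell_1$ inequalities on 7 points. It gives $n$-point hypermetrics that need distortion $(\log n)^{\Omega(1)}$ to embed into any metric whose 7-point subsets are all $\ell_1$.

Now let $\mathcal C$ be the class of all $\ell_2^2$ metrics. We bound $\alpha$ using two-cluster metrics, of the kind used in [9, Section 4] to violate $k$-gonal inequalities.

For the pentagonal inequality, take the clusters $\{\mathbf e_1,\mathbf e_2,\mathbf e_3\}$ and $\{\mathbf 0,\frac23(1,1,1)\}$. The squared distances are $2$ within the first cluster, $4/3$ within the second, and $1$ across. They form a metric, and its $\beta$th power violates the pentagonal inequality when

$$3\cdot2^\beta+(4/3)^\beta>6.$$

This holds for all $\beta\ge0.68$, so $1-\alpha>0.32$ for pentagonal targets.

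For the heptagonal inequality, take $\mathbf e_1,\dots,\mathbf e_4$ as the first cluster. As the second, take an equilateral triangle of circumradius $1/2$, centered at their centroid, in a plane orthogonal to their affine hull. The squared distances are now $2$, $3/4$ and $1$, and again form a metric. Its $\beta$th power violates the heptagonal inequality when

$$6\cdot2^\beta+3\,(3/4)^\beta>12.$$

The left side is increasing for $\beta\ge0$ and equals $12.0008\ldots$ at $\beta=2/3$. So $1/2\le\alpha<2/3$ for hypermetric targets.

We have not determined the exact value of $\alpha$ in either case, nor the best exponent $c_k$ in Theorem 1.
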